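\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Th}{\mathscr{T}}

\title{A short proof of the threat bound for constrained MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a constrained Markov decision process can be kept safe by
confining it to actions after which a baseline policy would meet little
danger. The main theorem of Maeda, Watahiki, Okada and Koyama (2019) bounds
the total danger of any policy confined in this way. Their proof compares the
threat functions of the two policies through a backward recursion on
functions of the state and the action. We give a proof that follows a single
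number, the baseline's expected forecast of the total danger, along one run
of the agent. It consists of one pointwise inequality and one chain of
inequalities, and it never introduces the threat function of the agent. The
telescoping behind the chain is classical, so the gain is one of economy. We
obtain the full theorem, and we also resolve a discrepancy in the discounting
of the original statement.
\end{abstract}

\section{Introduction}

When a reinforcement learning agent can cause damage, a high return is not
the only requirement on its policy. A constrained Markov decision process
(CMDP) \cite{Altman99} assigns to each trajectory $h$ both a return $R(h)$
and a danger $D(h)$, and poses the problem
\[
\max_\pi E_\pi[R(h)] \quad \text{s.t.} \quad E_\pi[D(h)]\le c .
\]
Trust region methods \cite{Achiam17} and Lyapunov methods \cite{Chow18}
reassess the constraint as the policy is updated. The Reconnaissance and
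Planning algorithm of Maeda et al.\ \cite{Maeda19,Maeda21} evaluates just one
baseline policy $\eta$, and derives from it a pool of \emph{secure} policies.
Its guarantee rests on Theorem~1 of \cite{Maeda19}, which we call the
\emph{threat bound}.

The proof in \cite{Maeda19} starts from the Bellman equations of both the
secure policy and the baseline. It forms the difference of their threat
functions, inserts a cross term to obtain a recursion for that difference,
and splits a transition integral to estimate the recursion. It then unrolls
the result through nested conditional expectations and converts the
difference back into a threat.

In this note we replace that recursion by a sequence of numbers. At each
time, add the danger already incurred to the danger that the baseline would
expect from then on. This forecast starts below the first threshold and ends
at the true total danger. Its mean can rise only when the agent departs from
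the baseline, and the definition of a secure policy limits the rise.

The closest earlier argument is that of Ross, Gordon and Bagnell
\cite[Theorem~2.2]{Ross11}, after \cite{Ross10}, who hand control from a
learner to an expert at successive times. Our forecasts are the values of
such mixed policies, and the same telescoping underlies the performance
difference lemma \cite{Kakade02}. The one-step estimate we use is already
present in \cite{Maeda19}. We prove both steps from the definitions and claim
neither idea as ours. Compared with the proof in \cite{Maeda19}, the
resulting argument has the following advantages.
\begin{itemize}
\item Only the baseline's Bellman equation is used. The agent's threat
function, the error function and the cross term all disappear.
\item A sum of scalar inequalities takes the place of a recursion on
functions, so there are no nested conditional expectations to unroll.
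\item No threat is ever subtracted from another, so unbounded dangers and
infinite threats need no separate care.
\end{itemize}

\section{Method}

\subsection{Problem formulation and setup}

We keep the notation of \cite{Maeda19}, leaving out the reward, which plays
no part. The process has a measurable state space $S$, a countable action set
$A$, a transition kernel $P$, a horizon $T\ge1$ and a discount factor
$\beta\in[0,1]$. Action $a$ at state $s$ has danger $d(s,a)\ge0$, and
$d_{t+1}=d(s_t,a_t)$. A policy $p$ draws $a_t$ from $p(\cdot|s_t)$. All
functions are measurable, expectations take values in $[0,\infty]$, and
$0\cdot\infty=0$.

The quantity to be bounded is the total danger of a policy $\pi$,
\[
\Th_0^\pi(s_0)=E_\pi\Bigl[\sum_{k=1}^T\beta^k d_k\Bigm| s_0\Bigr].
\]
The \emph{threat function} of the baseline $\eta$, and its average under a
policy $p$, are
\begin{equation}\label{eq:threat}
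\Th_t^\eta(s,a)=E_\eta\Bigl[\sum_{k=t+1}^T\beta^{k-t}d_k
   \Bigm| s_t=s,\ a_t=a\Bigr],
\qquad
\Th_t^\eta(s,p)=\sum_a p(a|s)\,\Th_t^\eta(s,a).
\end{equation}
Separating the first term of the sum gives the Bellman equation
\begin{equation}\label{eq:bellman}
\Th_{t-1}^\eta(s,a)=\beta\,d(s,a)
  +\beta\,E\bigl[\Th_t^\eta(s_t,\eta)\mid s_{t-1}=s,\ a_{t-1}=a\bigr],
\end{equation}
in which the expectation involves only $P$.

In \eqref{eq:threat} the discounting starts at time $t$, as it does in the
proof in \cite{Maeda19}. The definition printed in that paper has $\beta^k$
in place of $\beta^{k-t}$. The threat bound is false in general under the
printed definition (Section~\ref{sec:ex1}), and Section~\ref{sec:printed}
shows what holds for it.

\subsection{Secure policies and the threat bound}

Fix thresholds $x_0,\dots,x_T\in[0,\infty)$. A secure policy stays within the
thresholds wherever it can, and elsewhere does no worse than the baseline.

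\begin{definition}[Secure actions, states and policies \cite{Maeda19}]
\label{def:secure}
An action $a$ is \emph{secure at $s$} if $\Th_t^\eta(s,a)\le x_t$ for all
$t$. Let $S^\eta$ be the set of states that have a secure action. A policy
$\pi$ is \emph{secure} if
\begin{enumerate}
\item[(i)] at each $s\in S^\eta$, every $a$ with $\pi(a|s)>0$ is secure;
\item[(ii)] at each $s\notin S^\eta$, we have
$\Th_t^\eta(s,\pi)\le\Th_t^\eta(s,\eta)$ for all $t$.
\end{enumerate}
\end{definition}

Departures from the baseline are measured by the total variation distance
\[
d_{TV}(p,q)=\tfrac12\sum_a|p(a)-q(a)|=\sum_a\bigl(p(a)-q(a)\bigr)^+ ,
\]
and only those made in $S^\eta$ are counted. We therefore put
\[
\delta(s)=1_{s\in S^\eta}\,d_{TV}\bigl(\pi(\cdot|s),\eta(\cdot|s)\bigr).
\]

\begin{theorem}[Threat bound]\label{thm:main}
For every secure policy $\pi$ and every initial state $s_0$,
\begin{equation}\label{eq:main}
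\Th_0^\pi(s_0)\le\Th_0^\eta(s_0,\pi)
  +\sum_{t=1}^{T-1}\beta^t x_t\,E_\pi[\delta(s_t)\mid s_0].
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the entire proof. To recover the form stated
in \cite{Maeda19}, let
$z_t(s_{t-1},a_{t-1})=E[\delta(s_t)\mid s_{t-1},a_{t-1}]$, which has the same
mean as $\delta(s_t)$ given $s_0$. If $\Th_0^\eta(s_0,a)\le x_0$ for the
actions $a$ that $\pi$ can take at $s_0$, then \eqref{eq:main} gives
\begin{equation}\label{eq:original}
\Th_0^\pi(s_0)\le x_0
  +\sum_{t=1}^{T-1}\beta^t x_t\,E_\pi[z_t(s_{t-1},a_{t-1})\mid s_0].
\end{equation}

The first term of \eqref{eq:main} is also at most $x_0$ whenever
$\Th_0^\eta(s_0,\eta)\le x_0$. This follows from (i) if $s_0\in S^\eta$, and
from (ii) otherwise. Since $\delta\le1$, we obtain the guarantee on which the
algorithm relies.

\begin{corollary}\label{cor:safe}
Let every threshold equal $x^*=c\,(1+\sum_{t=1}^{T-1}\beta^t)^{-1}$. If
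$\Th_0^\eta(s_0,\eta)\le x^*$, then $\Th_0^\pi(s_0)\le c$ for every secure
policy $\pi$.
\end{corollary}

We add two remarks on scope. First, at time $t$ the proof uses (i) and (ii)
only for $\Th_t^\eta$. So $\pi$ may depend on time, and may for instance
minimize $\Th_t^\eta(s,\cdot)$ outside $S^\eta$, as the planning step of
\cite{Maeda19} does. Second, for a continuous action set, read $\pi(a|s)$ and
$\eta(a|s)$ as densities with respect to $\pi(\cdot|s)+\eta(\cdot|s)$ and
read sums over $a$ as integrals. The proof is then unchanged.

\section{Variants of the threat bound}

Neither variant below is needed for Theorem~\ref{thm:main}. Both are proved
in the appendix by the same two steps.

\subsection{Discounting from time zero}\label{sec:printed}

The threat function printed in \cite{Maeda19} equals $\beta^t\Th_t^\eta$ in
our notation. Using it changes the coefficients of the bound.

\begin{theorem}\label{thm:printed}
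Suppose that Definition~\ref{def:secure} is applied to $\beta^t\Th_t^\eta$ in
place of $\Th_t^\eta$. Then every secure policy satisfies \eqref{eq:main}
with $\beta^tx_t$ replaced by $\min\{x_t,\beta^tx_0\}$.
\end{theorem}

Thus \eqref{eq:original} holds under the printed definition as well, provided
that $x_t\ge x_0$ for all $t$. This covers constant thresholds, so
Corollary~\ref{cor:safe} is valid under either definition.

\subsection{Probability of an accident}

Maeda et al.\ also sketch a version in which $d_t\in\{0,1\}$ marks an
accident and the constraint concerns the probability that any accident
occurs. Let $w_t=\prod_{k=1}^t(1-d_k)$ indicate that there has been none up
to time $t$.

\begin{theorem}\label{thm:accident}
Redefine $\Th_t^\eta(s,a)$ as the probability under $\eta$, given $s_t=s$ and
$a_t=a$, that $d_k=1$ for some $k$ with $t<k\le T$. Every policy $\pi$ that
is secure for this threat function satisfies
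\[
P_\pi\Bigl(\max_{1\le k\le T}d_k=1\Bigm| s_0\Bigr)\le\Th_0^\eta(s_0,\pi)
  +\sum_{t=1}^{T-1}x_t\,E_\pi[w_t\,\delta(s_t)\mid s_0].
\]
\end{theorem}

\section{Examples}

Throughout this section $0<\beta<1$. The examples address two questions.
\begin{enumerate}
\item Is the bound sharp, and does the choice of discounting matter?
\item Does either step of our proof establish more than the theorem needs?
\end{enumerate}

\subsection{Sharpness and the choice of discounting}\label{sec:ex1}

Take one state $s$, the actions $0$ and $1$, and $d(s,a)=a$. Let $\eta$
always play $0$ and let $\pi$ always play $1$. Then $\Th_t^\eta(s,1)=\beta$
for $t<T$, so $\pi$ is secure for the thresholds $x_t=\beta$. Both sides of
\eqref{eq:original} equal $\beta+\dots+\beta^T$.

Now let $T=2$ and use the printed threat function $\beta^t\Th_t^\eta$. The
same policy is secure for $(x_0,x_1,x_2)=(\beta,\beta^2,0)$, and both actions
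have threat at most $x_0$ at time $0$. Yet \eqref{eq:original} would assert
that $\beta+\beta^2\le\beta+\beta^3$, which is false.

\subsection{The two steps as special cases}

The first step of our proof shows that
$E_pf\le E_qf+x\,d_{TV}(p,q)$ when $f\ge0$ on $A$ and $f\le x$ on the support
of $p$. For finite-valued $f$, this is itself an instance of \eqref{eq:main}.
Take $T=2$ and three states that are visited in order whatever the actions,
the last being absorbing. Let the danger be $f(a)/\beta$ at the middle state
and $0$ elsewhere. With $\pi=p$, $\eta=q$ and $x_t=x$, the policy $\pi$ is
secure, and \eqref{eq:main} is the stated inequality multiplied by $\beta$.

When $\delta=0$, the second step is the usual argument for policy improvement
\cite{Howard60}: if the inequality in (ii) holds at every state, then $\pi$
is no more dangerous than $\eta$. This too is an instance of \eqref{eq:main}.
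Add $1$ to $d$, which alters none of these comparisons, and set all $x_t=0$.
Then $S^\eta$ is empty, $\pi$ is secure and $\delta=0$. So any proof of
\eqref{eq:main} proves both of these facts, and ours contains little else.

\section{Conclusion}

The threat bound follows from one pointwise inequality and the baseline's
Bellman equation, applied along a single run of the agent. This is the
simplest proof of the theorem that we know. It is not a new technique: a
reader who first proves the performance difference lemma and then estimates
its terms will reach a close relative of our argument. Over that route our
saving is modest, and consists in dispensing with the intermediate identity
and with the finiteness that its differences require.

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Step 1.} For every state $s$ and time $t$,
\begin{equation}\label{eq:step}
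\Th_t^\eta(s,\pi)\le\Th_t^\eta(s,\eta)+x_t\,\delta(s).
\end{equation}
For $s\notin S^\eta$ this is (ii). For $s\in S^\eta$ it is the sum over $a$ of
\[
\pi(a|s)\,\Th_t^\eta(s,a)\le\eta(a|s)\,\Th_t^\eta(s,a)
   +x_t\bigl(\pi(a|s)-\eta(a|s)\bigr)^+ .
\]
This is clear if $\pi(a|s)\le\eta(a|s)$, and otherwise it holds because
$\Th_t^\eta(s,a)\le x_t$ by (i).

\emph{Step 2.} Run $\pi$ from $s_0$, write $D_t=\sum_{k=1}^t\beta^kd_k$, and
let
\[
H_t=E\bigl[D_t+\beta^t\,\Th_t^\eta(s_t,a_t)\bigr].
\]
Then $H_0=\Th_0^\eta(s_0,\pi)$, and $H_{T-1}=\Th_0^\pi(s_0)$ because
$\Th_{T-1}^\eta=\beta d$. Averaging over $a_t\sim\pi(\cdot|s_t)$, we get
\[
H_t\overset{\eqref{eq:step}}{\le}
E\bigl[D_t+\beta^t\,\Th_t^\eta(s_t,\eta)\bigr]+\beta^tx_t\,E[\delta(s_t)]
\overset{\eqref{eq:bellman}}{=}
H_{t-1}+\beta^tx_t\,E[\delta(s_t)].
\]
Chaining these inequalities for $t=1,\dots,T-1$ gives \eqref{eq:main}.
\end{proof}

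\subsection{Proof of Theorem~\ref{thm:printed}}

\begin{proof}
If $\beta=0$ the total danger vanishes, so let $\beta>0$. Condition (ii) is
then unaffected by the factor $\beta^t$. Since $P$, $d$ and $\eta$ do not
depend on time, $\Th_t^\eta$ is $\Th_0^\eta$ with the horizon shortened to
$T-t$. As $d\ge0$, it follows that $\Th_t^\eta\le\Th_0^\eta$. A secure action
therefore satisfies $\Th_t^\eta(s,a)\le\min\{\beta^{-t}x_t,x_0\}$. Use this
number in place of $x_t$ in Appendix~\ref{app:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:accident}}

\begin{proof}
Step~1 is unchanged. In Step~2 let
$H_t=E[1-w_t+w_t\Th_t^\eta(s_t,a_t)]$. Then $H_0=\Th_0^\eta(s_0,\pi)$, and
$H_{T-1}=E[1-w_T]$ is the probability of an accident. The Bellman equation is
now
\[
\Th_{t-1}^\eta(s,a)=d(s,a)+\bigl(1-d(s,a)\bigr)\,
   E\bigl[\Th_t^\eta(s_t,\eta)\mid s_{t-1}=s,\ a_{t-1}=a\bigr].
\]
The weight $w_t=w_{t-1}(1-d_t)$ is fixed before $s_t$ and $a_t$ are drawn, so
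\[
H_t\le E\bigl[1-w_t+w_t\Th_t^\eta(s_t,\eta)\bigr]+x_t\,E[w_t\delta(s_t)]
   =H_{t-1}+x_t\,E[w_t\delta(s_t)].
\]
Chain these inequalities as before.
\end{proof}

\subsection{Related works}

The performance difference lemma \cite{Howard60,Kakade02} writes the gap
between the values of two policies as a sum of expected advantages. It can be
proved by changing one policy into the other step by step
\cite[Lemma~6.1]{Foster23}, or by averaging the Bellman equation of one
policy along the other \cite[Lemma~E.9]{Viano26}. Our Step~2 is the latter
computation carried out as an inequality. A version of the lemma with
multiplicative weights, like the $w_t$ of Theorem~\ref{thm:accident}, appears
in \cite[Lemma~26]{Ren26}.

Theorem~2.2 of \cite{Ross11} has the same shape as the threat bound, but does
not contain it as stated. It assumes one bound on the advantage of every
action and charges for disagreement at every state. In the threat bound, only
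the actions that $\pi$ takes in $S^\eta$ are assumed to have small threat,
and disagreement outside $S^\eta$ costs nothing.

Related guarantees have been given for shields built on a backup policy.
Wagener, Boots and Cheng \cite{Wagener21} place a threshold on the advantage
and appeal to the performance difference lemma. Goodall and Belardinelli
\cite{Goodall26} place step-wise thresholds on the backup policy's
probability of failure and add them over time. Finally, \cite{Maeda21} is a
later conference treatment of the algorithm of \cite{Maeda19}. We have not
examined its full text, and our comparison of proofs refers to
\cite{Maeda19}.

\end{document}
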